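# Multiple Importance Sampling with an Optimal Number of Proposal Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple importance sampling (MIS) with $N$ proposals is most reliable when every sample is weighted against the mixture of all the proposals, but this takes $N^2$ density evaluations. Mixtures of a fixed smaller size are cheaper, and their variance can be arbitrarily larger. In this paper, we determine how many evaluations are needed to meet a prescribed variance guarantee. We introduce a sequential scheme in which the value of the target decides how many proposals a sample consults. It is exactly unbiased, and its excess variance over the full mixture is bounded for all targets and proposals. We bound its cost by an explicit functional of the problem and prove a matching lower bound. For each problem with unlabeled proposals, the scheme meets the guarantee of any unbiased black-box competitor up to a factor $1+O(\varepsilon)$, at a cost larger by a factor depending only on $\varepsilon$. When the weights and the effective number of proposals are bounded, the cost is linear in $N$. In contrast, weights proportional to the target need a quadratic cost on every problem to give such a guarantee.

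## 1. Introduction

Multiple importance sampling (MIS) approximates integrals with respect to a target density using samples from several proposals. Its standard weight, the balance heuristic, divides the target by the mixture of all the proposals [Veach and Guibas, 1995; Owen and Zhou, 2000]. Elvira et al. [2019] placed this choice, which they call N3, in a general framework of sampling and weighting schemes. They proved that it has smaller variance than the other schemes in common use, and Mukerjee and Elvira [2022] extended the comparison. However, with one sample from each of $N$ proposals, N3 requires $N^2$ proposal evaluations. Elvira et al. [2019, Section 7.4] ask how this cost can be reduced without giving up most of the variance reduction.

The existing answers use smaller mixtures. The proposals can be partitioned in advance [Elvira et al., 2015], partitioned after sampling at the price of a bias [Elvira et al., 2016], or subsampled [Medina-Aguayo and Everitt, 2019; West et al., 2020]. Pairwise weights serve a similar purpose in rendering [Hedstrom et al., 2026]. To our knowledge, none of these methods controls the loss relative to N3 for arbitrary proposals.

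The closest complexity results concern the volume of a union of $N$ sets. The coverage algorithm of Karp et al. [1989] examines a random number of sets per sample and reaches relative error $\delta$ with $O(N/\delta^2)$ queries. Bringmann et al. [2024] showed that this is optimal in the worst case. At the accuracy $\delta\approx N^{-1/2}$ expected from $N$ good samples, that bound is again quadratic. A useful answer must therefore depend on the problem.

We give such an answer, in three parts.

1. We identify two obstacles. Weights proportional to the target cannot be both cheap and reliable, and neither can weights computed from a fixed number of proposals.
2. We construct an unbiased scheme, N4, that avoids both. Its variance bound is that of the full mixture with all weights below a chosen threshold $t$ raised to $t$.
3. We show that the least cost of this guarantee is of order $N+Q(t)$, for an explicit functional $Q$ of the problem, and that N4 attains it. This is the main result. The lower bound allows negative weights, adaptive selection of the proposals, and weights that depend on all the samples.

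The optimality is instance optimality in the sense of Fagin et al. [2003], with the labels of the input hidden as in Afshani et al. [2017]. The construction uses familiar ingredients: partial mixture weights, random stopping [Karp et al., 1989], doubling levels [Rhee and Glynn, 2015], and rejection control [Liu et al., 1998]. The lower bound compares nearby problems, in the spirit of Chapman and Robbins [1951].

Section 2 sets up the problem and Section 3 presents the two obstacles. Section 4 defines N4 and bounds its variance, and Section 5 proves that its cost is optimal. Section 6 discusses its use and Section 7 concludes. A running example accompanies the results, and the longer proofs are in the appendices.

## 2. Problem Statement and Background

A *problem* consists of an unnormalized target $\pi$, with $0<Z=\int\pi<\infty$, and proposal densities $q_1,\dots,q_N$ on a $\sigma$-finite measure space. We write

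$$\psi=\frac1N\sum_{k=1}^Nq_k,\qquad w^*=\frac{\pi}{\psi},$$

and assume only that $\psi>0$ wherever $\pi>0$. The integral $I=Z^{-1}\int\pi g$ is estimated from $N$ weighted samples by

$$\hat I=\frac1{NZ}\sum_{n=1}^Nw_n\,g(x_n).$$

The scheme N3 draws $x_n\sim q_n$ and sets $w_n=w^*(x_n)$. The scheme R3 uses the same weights with independent draws from $\psi$. Their variances satisfy [Elvira et al., 2019]

$$\operatorname{Var}(\hat I_{\mathtt{N3}})\le\operatorname{Var}(\hat I_{\mathtt{R3}})=\frac1{NZ^2}\int\pi g^2w^*-\frac{I^2}N. \tag{2.1}$$

### 2.1 Schemes and variance guarantees

A *black-box scheme* draws $N$ samples, each from a proposal of its choice. At each sample it sees the values of the target and of the generating proposal, and it may request further values $q_k(x_n)$. All choices may be randomized and adaptive. It then returns real weights $w_1,\dots,w_N$. The scheme sees density values only, and not the locations $x_n$ or the function $g$.

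Its *cost* is the expected number of proposal evaluations, including the $N$ evaluations of the generating proposals. It is *unbiased* if its weights are integrable and $\mathrm E\hat I=I$ for every problem and every bounded $g$.

**Definition 2.1.** Let $t,\varepsilon>0$. A scheme has *tolerance* $(t,\varepsilon)$ if it is unbiased and, for every problem and every bounded $g$,

$$\operatorname{Var}(\hat I)\le\frac{1+\varepsilon}{NZ^2}\int\pi g^2\max\{t,w^*\}. \tag{2.2}$$

Thus, the scheme must match the full mixture where the weights are large, and may be less accurate where they are below $t$. For example, take $t=cZ$ and $g=1$. Since $\int\pi w^*\ge Z^2$, the integral in (2.2) is then at most $1+c$ times the one in (2.1).

### 2.2 Unlabeled proposals

A scheme designed for one problem could know in advance which proposals to evaluate. We remove this advantage by hiding the labels. The *scrambled* version of a problem is defined on pairs $(x,\sigma)$, where $\sigma$ ranges over the permutations of $\{1,\dots,N\}$ with the uniform probability, by

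$$\pi(x,\sigma)=\pi(x),\qquad q_k(x,\sigma)=q_{\sigma(k)}(x).$$

Scrambling preserves $Z$, $\psi$, $w^*$ and the unordered list of proposal values at each point. The *unlabeled cost* of a scheme on a problem is its cost on the scrambled version.

We call a scheme *sample-wise* if its indexes and auxiliary variables are drawn without looking at any density, and each sample is processed using only those variables and the density values at that sample. The six schemes of Elvira et al. [2019] and the partitions of Elvira et al. [2015] are sample-wise. For such schemes, the unlabeled cost is simply the cost on the original problem, averaged over the $N!$ numberings of the proposals.

## 3. Two Limits of the Existing Weighting Functions

### 3.1 Weights proportional to the target

The framework of Elvira et al. [2019] uses weights $\pi(x_n)/\varphi(x_n)$, where $\varphi$ is built from the proposals. This form alone forces a quadratic cost.

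**Theorem 3.1.** *Let an unbiased scheme return weights $w_n=\pi(x_n)U_n$, where neither $U_n$ nor any choice made by the scheme depends on the values of the target. Suppose that*

$$\operatorname{Var}(\hat I)\le\frac{C}{NZ^2}\int\pi g^2w^*$$

*for every problem and every bounded $g$. Then its unlabeled cost is at least $N^2/C$ on every problem.*

**Proof:** See Appendix E. ∎

The bound applies even when all the proposals coincide. Up to an additive $N$, it is attained by keeping each sample of N3 with probability $1/C$ and multiplying its weight by $C$.

### 3.2 A fixed number of evaluations per sample

For a set $\mathcal J$ of indexes, let $\psi_{\mathcal J}$ be the equally weighted mixture of the corresponding proposals.

**Theorem 3.2.** *Let a sample-wise scheme evaluate at most $L\le N$ proposals at each sample, and be unbiased for all problems with positive proposal densities. Then, on average over the numberings of the proposals of any such problem,*

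$$\mathrm E\Big[\frac1N\sum_nw_n^2\Big]\ge\binom NL^{-1}\sum_{|\mathcal J|=L}\int\frac{\pi^2}{\psi_{\mathcal J}}.$$

**Proof:** See Appendix E. ∎

When $L$ divides $N$, equality holds for the partial mixture scheme of Elvira et al. [2015] with a random partition. That scheme is therefore exactly optimal in its class, and its failures are shared by the whole class.

### 3.3 Running example

Let $n_0$ proposals equal $\mathcal N(-\mu,1)$, let the other $N-n_0$ equal $\mathcal N(\mu,1)$, and let $\pi=\psi$. Every weight of N3 equals one. For $L\le N-n_0$, the bound of Theorem 3.2 is at least

$$\binom NL^{-1}\binom{N-n_0}L\Big(\frac{n_0}N\Big)^2e^{4\mu^2}.$$

This is unbounded as the modes separate. When $n_0=1$, it is unbounded for every $L<N$.

## 4. Sequential Weighting in Multiple Importance Sampling

### 4.1 The scheme N4

A natural idea is to enlarge a random mixture until the weight falls below $t$. This is biased, because the generating proposal influences the decision to stop. We therefore use two nearly identical mixtures in each round. One contains the generating proposal and contributes to the weight. The other replaces it by a random proposal and decides whether to stop.

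Fix $t>0$, $\varepsilon\in(0,1]$ and an integer $L\ge1$. Set $\gamma=\varepsilon^3/50$ and $m_r=2^{r-1}L$. At a point $x$ with $\pi(x)>0$, define

$$b_k=\frac{t\,q_k(x)}{\pi(x)},\qquad \bar b=\frac1N\sum_kb_k=\frac t{w^*(x)}. \tag{4.1}$$

A *block* is a list of indexes $(j_1,\dots,j_m)$, with repetitions allowed. Its *score* is $\sum_{l}\min\{b_{j_l}/m,\gamma\}$. A score of at least one certifies that the mixture of the block gives a weight of at most $t$.

**[N4]:** Draw one sample from each proposal. A sample with $\pi(x)=0$ has weight zero. Every other sample $x$, drawn from $q_k$, is weighted independently as follows.

1. With probability $1-\alpha_k$, where $\alpha_k=\min\{1,6N/(\varepsilon b_k)\}$, return zero. Otherwise set $w=0$.
2. For $r=1,2,\dots$, as long as $m=m_r<N$:
   - Draw independent uniform indexes $i_1,\dots,i_m$ and a threshold $\theta=1+\varepsilon E$, with $E$ standard exponential.
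   - If the *own block* $(k,i_2,\dots,i_m)$ has score at least $\theta$, add to $w$ the term
   $$\frac{\pi(x)}{\frac1m\big(q_k(x)+q_{i_2}(x)+\dots+q_{i_m}(x)\big)}.$$
   - If the *neutral block* $(i_1,i_2,\dots,i_m)$ has score at least $\theta$, return $w/\alpha_k$.
3. Evaluate all the proposals, add $w^*(x)$ to $w$, and return $w/\alpha_k$.

The weights are nonnegative, and the target is evaluated $N$ times. The cap $\gamma$ and the random threshold make it unlikely that the two blocks disagree. The cost of N4 is unchanged by scrambling.

### 4.2 Variance analysis

Let $w_k(x)$ be the random weight given to a sample at $x$ drawn from $q_k$. Define

$$s(x)=\frac1{N\pi(x)}\sum_kq_k(x)\,\mathrm E\,w_k(x)^2,\qquad \kappa(x)=\frac{\frac1N\sum_kq_k(x)^2}{\psi(x)^2}.$$

For N3 we have $s=w^*$. The function $\kappa$ lies between $1$ and $N$, and measures how unevenly the proposals cover $x$.

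**Theorem 4.1.** *For every problem, N4 is unbiased and satisfies*

$$s\le\min\Big\{\max\{t,w^*\},\;w^*+\frac{2t\kappa}L\Big\}+\varepsilon t. \tag{4.2}$$

*Whenever $\int\pi g^2s<\infty$, the quantity $\Delta=(NZ^2)^{-1}\int\pi g^2(s-w^*)$ satisfies*

$$\operatorname{Var}(\hat I_{\mathtt{N4}})\le\operatorname{Var}(\hat I_{\mathtt{R3}})+\Delta,\qquad \mathrm E\big(\hat I_{\mathtt{N4}}-\hat I_{\mathtt{N3}}\big)^2\le\Delta, \tag{4.3}$$

*where N3 and N4 use the same samples. In particular, N4 has tolerance $(t,\varepsilon)$.*

**Proof:** See Appendix A. ∎

The second inequality in (4.3) shows that N4 also retains the gain of N3 over R3 when $\Delta$ is small. It applies to both the numerator and the denominator of the self-normalized estimator.

## 5. Cost Analysis of the Schemes

### 5.1 The coverage number

With $b$ as in (4.1), let $B(m)=\frac1N\sum_k\min\{b_k,m\}$. The *coverage number* at $x$ is

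$$K_t(x)=\min\{m\in[1,N]:B(m)\ge1\},$$

where $m$ is real, and $K_t(x)=N$ if there is no such $m$. Informally, it is the number of random proposals whose mixture brings the weight at $x$ down to about $t$. The functional that governs the cost is

$$Q(t)=\int_{\pi>0}K_t(x)\sum_{k=1}^N\min\Big\{q_k(x),\frac{N\pi(x)}t\Big\}\,dx. \tag{5.1}$$

**Proposition 5.1.** *We have $Q(t)\le N\int_{\pi>0}K_t\psi$ and $Q(t)\le N^2Z/t$. Wherever $0<w^*<t$,*

$$K_t\le\frac{\kappa}{1-w^*/t}.$$

**Proof:** See Appendix B. ∎

### 5.2 Matching bounds

**Theorem 5.2.** *On every problem, the cost of N4 is at most*

$$N+2NL+7200\,\varepsilon^{-4}\,Q\Big(\frac t{1+3\varepsilon}\Big).$$

**Proof:** See Appendix B. ∎

**Theorem 5.3.** *Let $\varepsilon\le1/10$. On every problem, every black-box scheme with tolerance $(t,\varepsilon)$ has unlabeled cost at least*

$$\max\Big\{N,\;\frac{\varepsilon^4}{57600}\,Q\big((1+5\varepsilon)t\big)\Big\}.$$

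**Proof:** See Appendices C and D. ∎

Together they give the main result.

**Theorem 5.4.** *Let $\varepsilon\le1/10$ and $t>0$. Run N4 with $L=1$ and threshold $t'=(1+3\varepsilon)(1+5\varepsilon)t$. Then it has tolerance $(t,12\varepsilon)$. On every problem, its cost is at most $C_0\varepsilon^{-8}$ times the unlabeled cost of any black-box scheme with tolerance $(t,\varepsilon)$, where $C_0$ is an absolute constant.*

**Proof:** The first claim follows from Theorem 4.1 and $(1+\varepsilon)t'\le(1+12\varepsilon)t$. By Theorem 5.2, the cost is at most $3N+7200\varepsilon^{-4}Q((1+5\varepsilon)t)$. Now apply Theorem 5.3. ∎

The competitor may be designed for the problem at hand, provided that it keeps its guarantee on the others. The factor $C_0\varepsilon^{-8}$ does not depend on $N$, the dimension, the densities or $t$.

### 5.3 Running example

In the example of Section 3.3, $w^*=1$ and $\int\kappa\psi\le\int\max_kq_k\le2$. Take $t=3$ and $\varepsilon\le1/10$. The results above give

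$$\operatorname{Var}\Big(\frac1N\sum_nw_n\Big)\le\frac3N\Big(\varepsilon+\frac4L\Big)$$

at cost $O(N(L+\varepsilon^{-4}))$, uniformly in $\mu$ and $n_0$. For $n_0=1$, Theorem 3.2 shows that a fixed number of evaluations per sample gives no bound uniform in $\mu$ unless that number is $N$.

More generally, suppose there are $P$ modes with disjoint supports, each carrying $N/P$ identical proposals, and let $\pi=\psi$. Then $B(m)=\min\{t,m/P\}$, so

$$Q(t)=N^2\quad(t<1),\qquad Q(t)=\min\{NP,\,N^2/t\}\quad(t\ge1).$$

Thus, the optimal cost ranges from linear to quadratic, and it can drop abruptly once $t$ exceeds the weights of N3.

## 6. Applying the Scheme

### 6.1 Linear cost

The effective number of distinct proposals can be measured by

$$\bar\kappa=\int\kappa\psi=\int\frac{\sum_kq_k^2}{\sum_kq_k}\le\int\max_kq_k.$$

It is bounded independently of $N$ for Gaussian or Student proposals with a common scale matrix and locations in a fixed bounded set.

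**Corollary 6.1.** *Suppose that $w^*\le WZ$ and $|g|\le1$. Let $\varepsilon\le1/10$, $t=3WZ$ and $L=\lceil2W\bar\kappa/\varepsilon\rceil$. Then N4 has cost $O\big(N\bar\kappa\,(W/\varepsilon+\varepsilon^{-4})\big)$, and*

$$\sqrt{N\operatorname{Var}(\hat I_{\mathtt{N4}})}\le\sqrt{N\operatorname{Var}(\hat I_{\mathtt{N3}})}+\sqrt{6W\varepsilon}.$$

**Proof:** Since $t/(1+3\varepsilon)\ge2w^*$, Proposition 5.1 gives $Q(t/(1+3\varepsilon))\le2N\bar\kappa$, and Theorem 5.2 gives the cost. Since $\int\pi\kappa\le WZ\bar\kappa$, Eq. (4.2) gives $N\Delta\le6W\varepsilon$. Apply (4.3) and the triangle inequality. ∎

Hence, when $W$ and $\bar\kappa$ stay bounded, N4 reaches the asymptotic variance of N3 with a number of evaluations per sample that grows arbitrarily slowly.

### 6.2 Choosing the threshold

All the results hold conditionally on any $t$ chosen independently of the samples. For instance, $t$ can be a multiple of an earlier estimate of $Z$. A poor choice changes the balance between cost and variance, but creates no bias.

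The threshold can also be set from a budget $\Lambda\ge N$, with no knowledge of $Z$. Fix a pilot set of samples and all the auxiliary variables of N4. Lowering $t$ then only adds evaluations. One can therefore decrease $t$ along a geometric grid until the budget is exhausted, and keep the last affordable value.

At a fixed $t$, the pilot cost is a sum of independent terms in $[0,4N]$. By Chernoff's bounds, a value with expected cost at most $\Lambda/2$ is affordable, and a value with expected cost at least $2\Lambda$ is not. Each statement fails with probability at most $e^{-\Lambda/(24N)}$.

### 6.3 Adaptive and continuous mixtures

In layered adaptive importance sampling [Martino et al., 2017], the proposals are generated independently of the weighted samples. Our results then hold conditionally on the proposals, so N4 can replace the full mixture over all chains and iterations. When the proposals depend on earlier weighted samples, that mixture is itself biased [Cornuet et al., 2012], and our results do not apply to it.

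The construction also covers a mixture $\psi=\int q_u\,\nu(du)$ that cannot be evaluated. Draw all indexes from $\nu$, omit steps 1 and 3, and let the rounds continue indefinitely. If $w^*<t/(1+3\varepsilon)$ everywhere, the argument of Appendix B shows that they stop almost surely. The argument of Appendix A then gives unbiased weights with $s\le(1+\varepsilon)t$.

## 7. Conclusions

We have characterized, problem by problem, the number of proposal evaluations needed to approach the variance of the balance heuristic. It is governed by the coverage number, and one sequential scheme attains it. The scheme lets the number of evaluations be random and lets the weight depend nonlinearly on the target. Section 3 shows that both features are needed.

The lower bound concerns unbiased black-box schemes with unlabeled proposals. It does not exclude savings from a bias, from the geometry of the space, or from structure in the labels learned across samples. We have not optimized the constants or the powers of $\varepsilon$, and the practical performance of N4 remains to be studied numerically.

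## Appendix A. Unbiasedness and variance of N4

Fix $x$ with $\pi(x)>0$, and ignore step 1 for now. Regard step 3 as a last round that always stops. Let $T$ be the stopping round, and let $p_r$ be the probability that round $r$ stops once it is reached. Put $\rho_r=\mathrm P(T\ge r)$. These quantities do not depend on the generating index $k$, and $\sum_r\rho_rp_r=1$.

Let $tY_{r,k}$ be the term that round $r$ would add. The weight is $t\omega_k$, where

$$\omega_k=\sum_r1_{\{T\ge r\}}Y_{r,k},$$

and $\{T\ge r\}$ is independent of $Y_{r,k}$. For variables $X_k$, we write $\langle X\rangle=\frac1N\sum_kb_k\,\mathrm EX_k$.

**Proposition A.1.** *We have $\langle\omega\rangle=1$ and*

$$\sum_r\rho_r\langle Y_r^2\rangle\le\min\Big\{\max\{1,1/\bar b\},\;\frac1{\bar b}+\frac{2\kappa}L\Big\}.$$

**Proof:** In the last round, $\langle Y_r\rangle=1=p_r$ and $\langle Y_r^2\rangle=1/\bar b$.

In any other round, let $\hat b$ be the mean of $b$ over the neutral block, and let $F$ be the event that its score is at least $\theta$. On $F$ we have $\hat b\ge1$. Averaging over $k$ gives the own block the law of the neutral block. Since $F$ and $\hat b$ are symmetric in $i_1,\dots,i_m$,

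$$\langle Y_r\rangle=\mathrm E\Big[\frac{b_{i_1}1_F}{\hat b}\Big]=\mathrm P(F)=p_r,\qquad \langle Y_r^2\rangle=\mathrm E\Big[\frac{1_F}{\hat b}\Big]\le p_r.$$

Summing against $\rho_r$ gives $\langle\omega\rangle=1$ and the first bound. For the second, write

$$\frac1{\hat b}=\frac1{\bar b}-\frac{\hat b-\bar b}{\bar b^2}+\frac{(\hat b-\bar b)^2}{\bar b^2\,\hat b}.$$

Nondecreasing functions of independent real variables are nonnegatively correlated [Harris, 1960]. Given $\theta$, both $1_F$ and $\hat b$ are nondecreasing in the variables $b_{i_l}$, so $\mathrm E[1_F(\hat b-\bar b)]\ge0$. Also, $\operatorname{Var}(\hat b)\le\kappa\bar b^2/m_r$. Hence $\langle Y_r^2\rangle\le p_r/\bar b+\kappa/m_r$, and $\sum_r1/m_r\le2/L$ completes the proof. ∎

**Proposition A.2.** *For every $k$ with $b_k>0$,*

$$\mathrm E\omega_k^2\le\sum_r\rho_r\,\mathrm EY_{r,k}^2+\frac\varepsilon2\,\mathrm E\omega_k.$$

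**Proof:** Let $e_r$ be the expectation of $Y_{r,k}$ given that round $r$ does not stop, with $e_r=0$ if $p_r=1$. The rounds are independent, so the cross terms of $\mathrm E\omega_k^2$ equal

$$2\sum_re_r\,\mathrm E\Big[\sum_{r'>r}1_{\{T\ge r'\}}Y_{r',k}\Big]\le2\,\mathrm E\omega_k\sum_re_r.$$

Put $y_r=b_k/m_r$. The own score exceeds the neutral score by at most $\min\{y_r,\gamma\}$, and the hazard rate of $\theta$ is at most $1/\varepsilon$. Given the indexes, and given that the neutral score is below $\theta$, the own score therefore reaches $\theta$ with probability at most $\min\{y_r,\gamma\}/\varepsilon$. Moreover, $Y_{r,k}\le\min\{1,1/y_r\}$.

The numbers $y_r$ halve at each round. Splitting the sum according to $y_r\le\gamma$, $\gamma<y_r<1$ and $y_r\ge1$ gives

$$\sum_re_r\le\frac\gamma\varepsilon\Big(2+\Big(1+\log_2\frac1\gamma\Big)+2\Big)\le\frac\varepsilon4.$$

For the last step, $\varepsilon(5+\log_2(50/\varepsilon^3))$ is increasing on $(0,1]$ and is less than $12.5$ at $\varepsilon=1$. ∎

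**Proof of Theorem 4.1.** Step 1 preserves expectations. Hence $\langle\omega\rangle=1$ reads

$$\frac1N\sum_kq_k(x)\,\mathrm Ew_k(x)=\pi(x), \tag{A.1}$$

which proves unbiasedness.

Step 1 multiplies $\mathrm E\omega_k^2$ by $1/\alpha_k\le1+\varepsilon b_k/(6N)$. We have $b_kY_{r,k}\le m_r$ in step 2 and $b_k/\bar b\le N$ in step 3, so $b_k\omega_k\le3N$. Consequently,

$$\frac st\le\langle\omega^2\rangle+\frac\varepsilon2\langle\omega\rangle\le\sum_r\rho_r\langle Y_r^2\rangle+\varepsilon.$$

Proposition A.1 now gives (4.2).

The $N$ terms of $\hat I_{\mathtt{N4}}$ are independent. Their second moments sum to $(NZ^2)^{-1}\int\pi g^2s$. Their means sum to $I$, so their squared means sum to at least $I^2/N$. This proves the first part of (4.3), and also (2.2).

Finally, (A.1) implies

$$\frac1N\sum_kq_k\,\mathrm E(w_k-w^*)^2=\pi\,(s-w^*).$$

The difference $\hat I_{\mathtt{N4}}-\hat I_{\mathtt{N3}}$ has mean zero and is a sum of independent terms whose second moments add up to $\Delta$. This proves the second part. ∎

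## Appendix B. The cost of N4

The function $B$ is continuous and concave, with $B(0)=0$ and $B(1)\le1$. Therefore

$$B(K_t)\le1,\quad\text{with equality if }K_t<N. \tag{B.1}$$

**Proof of Proposition 5.1.** The first bound is immediate. The integrand of (5.1) equals $(N\pi/t)K_tB(N)$. Concavity and (B.1) give $K_tB(N)\le N$, which proves the second bound. By the Cauchy–Schwarz inequality,

$$B(m)\ge\frac1N\sum_k\frac{mb_k}{m+b_k}\ge\frac{m\bar b^2}{\frac1N\sum_kb_k(m+b_k)}=\frac{m\bar b}{m+\kappa\bar b}.$$

For $\bar b>1$, the right side is at least one when $m\ge\kappa/(1-1/\bar b)$. ∎

**Proof of Theorem 5.2.** Put $\lambda=1+3\varepsilon\le4$ and $K=K_{t/\lambda}(x)$. We claim that steps 2 and 3 use at most $2L+1200\varepsilon^{-3}K$ evaluations on average. They never use more than $3N$, so we may assume $K<N$. By (B.1),

$$\frac1N\sum_k\min\{b_k,\lambda K\}=\lambda.$$

Let $m_*=4K/\gamma$. For $m\ge m_*$, the neutral score is at least

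$$z=\frac1m\sum_l\min\{b_{i_l},\lambda K\},$$

which has mean $\lambda$ and variance at most $\lambda^2K/m\le4\gamma$. By Chebyshev's inequality, such a round fails to stop with probability at most

$$\mathrm P(z<1+2\varepsilon)+\mathrm P(\theta>1+2\varepsilon)\le\frac{4\gamma}{\varepsilon^2}+e^{-2}<\frac14.$$

Round $r$ costs at most $m_r$. This includes the last round, for which $m_r\ge N$. The rounds with $m_r<m_*$ cost at most $2m_*$ in total. The remaining rounds cost on average at most

$$\max\{L,2m_*\}\sum_{i\ge0}2^i4^{-i}\le2L+4m_*.$$

Since $6m_*=1200\varepsilon^{-3}K$, the claim follows.

Step 1 uses $N$ evaluations in total, and the samples that survive it have intensity $\sum_kq_k\alpha_k$. This intensity integrates to at most $N$, and

$$q_k\alpha_k\le\frac6\varepsilon\min\Big\{q_k,\frac{N\pi}{t/\lambda}\Big\}.$$

Integrating the claim against it proves the theorem. ∎

## Appendix C. Reduction of a scheme to a single point

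A *profile* is a pair $(p,a)$, where $p>0$ and $a\in[0,\infty)^N$ has mean $\bar a>0$. It represents the values of the target and of the proposals at one point.

A *rule* is a randomized procedure that receives $p$ and one entry $a_k>0$. It may read the other entries one at a time in uniformly random order, seeing their values but not their indexes. It returns a weight $w_k$ after reading $C_k\ge1$ entries, counting $a_k$.

Fix a scheme and a problem. On the scrambled problem, a new sample has the same description whichever proposal is selected. A pair $(J,x)$ is drawn with density $q_J(x)/N$, and the scheme sees $\pi(x)$ and $q_J(x)$. Each new request at that sample returns the next of the other $N-1$ values, in uniformly random order. We call this list of values the *record* of the sample. The scheme thus operates on $N$ independent and identically distributed records.

The *induced rule* chooses $n$ uniformly and simulates the scheme, using its input as the $n$-th record and fresh independent records elsewhere. It returns $w_n$. By construction,

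$$\text{unlabeled cost}=\int\sum_kq_k(x)\,\mathrm EC_k\,dx, \tag{C.1}$$

where the rule is applied to the values at $x$. For a sample-wise scheme, the induced rule does not depend on the problem.

**Proposition C.1.** *Let $\Gamma$ be a finite nonnegative function. Suppose that an unbiased scheme satisfies $\operatorname{Var}(\hat I)\le(NZ^2)^{-1}\int\pi g^2\,\Gamma(w^*)$ for every problem and every bounded $g$. Then the rule induced by any problem satisfies, on every profile,*

$$\frac1N\sum_ka_k\,\mathrm Ew_k=p,\qquad\frac1N\sum_ka_k\,\mathrm Ew_k^2\le p\,\Gamma(p/\bar a). \tag{C.2}$$

**Proof:** Fix the profile and $\eta\in(0,1)$. Multiply the reference measure of the given problem by $1-\eta$. Adjoin an interval $A$ of length $\eta/\bar a$ on which $\pi=p$ and $q_k=a_k$, and then scramble. Every scrambled proposal integrates to one, so this is a valid problem.

Its records are independent. With probability $1-\eta$, a record comes from the original problem. With probability $\eta$, it comes from $A$, and its generating entry is $a_k$ with probability $a_k/(N\bar a)$.

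Split $A$ into $2^l$ equal intervals. Let $g$ take independent random signs on these intervals and vanish elsewhere. Average over the signs the bound on $\mathrm E\hat I^2=\operatorname{Var}(\hat I)+I^2$, and let $l\to\infty$. The average of $I^2$ tends to zero, and the samples in $A$ are almost surely distinct. Fatou's lemma gives

$$\frac1N\sum_n\mathrm E\big[w_n^2\,1_A(x_n)\big]\le\frac\eta{\bar a}\,p\,\Gamma(p/\bar a). \tag{C.3}$$

Let $\Omega$ be the output of the induced rule on a record from $A$. Its law does not depend on $\eta$. Restrict the $n$-th term of (C.3) to the event that $x_n$ is the only sample in $A$. This gives

$$\eta(1-\eta)^{N-1}\,\mathrm E\Omega^2\le\frac\eta{\bar a}\,p\,\Gamma(p/\bar a).$$

Dividing by $\eta$ and letting $\eta\to0$ proves the second part of (C.2).

Unbiasedness gives $\frac1N\sum_n\mathrm E[w_n1_A(x_n)]=\eta p/\bar a$. The event that $x_n$ and another sample both lie in $A$ has probability at most $N\eta^2$. By (C.3) and the Cauchy–Schwarz inequality, these events contribute $O(\eta^{3/2})$. Hence

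$$\eta(1-\eta)^{N-1}\,\mathrm E\Omega=\frac{\eta p}{\bar a}+O(\eta^{3/2}),$$

which proves the first part. ∎

## Appendix D. Proof of Theorem 5.3

Consider the rule induced by a scheme with tolerance $(t,\varepsilon)$. Fix $p$, and put $b=ta/p$ and $\omega_k=w_k/t$. For a set $G$ of indexes, define its *mass*, *share* and *cost* by

$$\beta_G=\frac1N\sum_{k\in G}b_k,\qquad h_G(b)=\frac1N\sum_{k\in G}b_k\,\mathrm E\omega_k,\qquad c_G(b)=\frac1N\sum_{k\in G}b_k\,\mathrm EC_k.$$

Let $S(b)=\frac1N\sum_kb_k\,\mathrm E\omega_k^2$. By Proposition C.1, the total share is one for every nonzero $b$. The same proposition and the Cauchy–Schwarz inequality give

$$S(b)\le(1+\varepsilon)\max\{1,1/\bar b\},\qquad h_G(b)^2\le\beta_G\,S(b). \tag{D.1}$$

The proof has two steps. First, a set whose share must react to changes in a few entries has to search for those entries. Second, every profile splits into such sets.

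**Proposition D.1.** *Let $b'$ and $b''$ be nonzero and agree with $b$ outside a nonempty set $D$ disjoint from $G$. Then*

$$c_G(b)\ge\frac N{16|D|}\cdot\frac{\big(h_G(b')-h_G(b'')\big)^2}{\max\{S(b'),S(b'')\}}.$$

**Proof:** For $k\in G$, run the rule on $b$, $b'$ and $b''$ with the same reading order and auxiliary variables. The three runs agree until an entry of $D$ is read. The event $F_k$ that this happens is therefore common to all three, and their outputs coincide outside it. With $\delta=\frac1N\sum_{k\in G}b_k\mathrm P(F_k)$, the Cauchy–Schwarz inequality gives

$$|h_G(b')-h_G(b'')|\le\sqrt\delta\,\Big(\sqrt{S(b')}+\sqrt{S(b'')}\Big).$$

If no entry of $D$ has been read, the $i$-th additional reading finds one with probability $|D|/(N-i)$. This is at most $2|D|/N$ for $i\le N/2$. Hence, for the run on $b$,

$$\mathrm P(F_k)\le\frac{2|D|}N\,\mathrm EC_k+\mathrm P(C_k>N/2)\le\frac{4|D|}N\,\mathrm EC_k.$$

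Thus $\delta\le4|D|\,c_G(b)/N$, and the result follows. ∎

**Proposition D.2.** *Let $\varepsilon\le1/10$ and $\lambda=1+5\varepsilon$. If $K\in[1,N]$ satisfies $\frac1N\sum_k\min\{\lambda b_k,K\}\le1$, then*

$$\frac1N\sum_kb_k\,\mathrm EC_k\ge\frac{\varepsilon^4}{57600}\,K\,B(N).$$

**Proof:** Put $\nu=\lceil24/\varepsilon\rceil\le25/\varepsilon$. The left side is at least $\bar b\ge B(N)$, so we may assume $K\ge\nu$.

*Splitting the profile.* Call $k$ *heavy* if $\lambda b_k>K$, and *light* otherwise. By the hypothesis, the set $H$ of heavy indexes has $|H|\le N/K$, and the light indexes have total mass $\beta_\ell\le1/\lambda$.

We divide $H$ into batches. Each index of mass at least $2\varepsilon$ forms a batch by itself. The others are grouped greedily into batches with mass in $[2\varepsilon,4\varepsilon)$, leaving a remainder of mass less than $2\varepsilon$. Let $G_0$ consist of this remainder and all the light indexes. Then

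$$\beta_{G_0}\le\frac1\lambda+2\varepsilon\le1-\frac{4\varepsilon}3,\qquad B(N)\le\beta_{G_0}+\#\{\text{batches}\}. \tag{D.2}$$

*The cost of a batch $G$.* Obtain $b'$ from $b$ by setting the entries of $H\setminus G$ to zero. By (D.1), the squared share of the light indexes in $b'$ is at most

$$(1+\varepsilon)\max\Big\{\beta_\ell,\frac{\beta_\ell}{\beta_\ell+2\varepsilon}\Big\}\le\frac{1+\varepsilon}{1+2\varepsilon}\le1-\frac\varepsilon3.$$

Since the total share is one, $h_G(b')\ge\varepsilon/6$.

Obtain $b''$ from $b'$ by overwriting $(\nu-1)|G|$ entries outside $G$ with $\nu-1$ copies of the entries of $G$. There is room for them, because $\nu|G|\le\nu N/K\le N$. The total mass now exceeds one, so $S(b'')\le1+\varepsilon$. By (D.1), the remaining light entries have share at least $-1$. The rule sees only values, so the $\nu$ copies of $G$ have equal shares. Therefore $h_G(b'')\le2/\nu\le\varepsilon/12$.

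Both $S(b')$ and $S(b'')$ are at most $1/\varepsilon$. The two profiles agree with $b$ outside a set disjoint from $G$, of size at most $\nu|H|\le\nu N/K$. Proposition D.1 yields

$$c_G(b)\ge\frac K{16\nu}\cdot\frac{\varepsilon^3}{144}\ge\frac{\varepsilon^4K}{57600}. \tag{D.3}$$

*The cost of $G_0$.* Assume $\beta_{G_0}>0$. If $G_0$ omits some index, put $G=G_0$. Otherwise, let $G$ consist of all indexes except one at which $b$ is smallest. In both cases $\beta_G\ge\beta_{G_0}/2$, and the complement $D$ of $G$ satisfies $1\le|D|\le N/K$.

Let $b'$ equal $b$ on $G$ and zero on $D$, so that $h_G(b')=1$. Obtain $b''$ from $b'$ by setting one entry of $D$ to $N$. Then $S(b'')\le1+\varepsilon$, and (D.1) and (D.2) give

$$h_G(b'')\le\sqrt{(1+\varepsilon)(1-4\varepsilon/3)}\le1-\frac\varepsilon6.$$

Both $S(b')$ and $S(b'')$ are at most $(1+\varepsilon)/\beta_G\le2.2/\beta_{G_0}$. Proposition D.1 yields

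$$c_{G_0}(b)\ge\frac{\varepsilon^2K\beta_{G_0}}{1280}. \tag{D.4}$$

The batches and $G_0$ are disjoint. Adding (D.3) over the batches to (D.4), and using (D.2), proves the proposition. ∎

**Proof of Theorem 5.3.** The bound $N$ holds by the definition of the cost. At each $x$ with $\pi(x)>0$, Eq. (B.1) allows us to apply Proposition D.2 with $K=K_{\lambda t}(x)$. Multiplying its conclusion by $N\pi(x)/t$ gives

$$\sum_kq_k\,\mathrm EC_k\ge\frac{\varepsilon^4}{57600}\,K_{\lambda t}\sum_k\min\Big\{q_k,\frac{N\pi}t\Big\}.$$

Replacing $t$ by $\lambda t$ inside the minimum can only decrease the right side. Integrate and use (C.1). ∎

## Appendix E. Proofs for Section 3

**Proof of Theorem 3.1.** The induced rule returns $pU_k$, where $U_k$ and $C_k$ do not depend on $p$. By Proposition C.1, for every nonzero $a$,

$$\frac1N\sum_ka_k\,\mathrm EU_k=1,\qquad\frac1N\sum_ka_k\,\mathrm EU_k^2\le\frac C{\bar a}.$$

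Fix $k$ with $a_k>0$ and $j\ne k$. The expectation $\mathrm E[U_k^2\,1_{\{a_j\text{ is not read}\}}]$ does not depend on $a_j$, and it is at most $NC/(a_k\bar a)$. Letting $a_j\to\infty$ shows that it is zero. Thus, $U_k\ne0$ almost surely implies $C_k=N$. By the Cauchy–Schwarz inequality,

$$1\le\frac C{\bar a}\cdot\frac1N\sum_ka_k\,\mathrm P(C_k=N).$$

Hence $\sum_ka_k\,\mathrm EC_k\ge N^2\bar a/C$. Substitution in (C.1) completes the proof. ∎

**Proof of Theorem 3.2.** Fix $p>0$ and $a\in(0,\infty)^N$. Take constant values $\pi=p$ and $q_k=a_k$ on an interval of length $1/\bar a$, and scramble. Unbiasedness on this problem shows that the induced rule satisfies $\frac1N\sum_ka_k\,\mathrm Ew_k=p$.

Let $\mathcal J$ consist of $k$ and the first $L-1$ indexes in the reading order. The rule reads no other entries. Therefore

$$F(a_{\mathcal J})=\frac1L\sum_{k\in\mathcal J}a_k\,\mathrm E[w_k\mid\mathcal J]$$

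is a symmetric function of $L$ variables. Its average over all sets $\mathcal J$ of size $L$ equals $p$, for every $a$.

We deduce that $F\equiv p$ by the argument of Halmos [1946]. Take $a=(a_1,\dots,a_i,1,\dots,1)$ and use induction on $i=0,\dots,L$. The sets $\mathcal J$ that omit one of $1,\dots,i$ give the value $p$ by the induction hypothesis. All the other sets give $F(a_1,\dots,a_i,1,\dots,1)$, which must therefore equal $p$.

The Cauchy–Schwarz inequality now yields

$$\frac1L\sum_{k\in\mathcal J}a_k\,\mathrm E[w_k^2\mid\mathcal J]\ge\frac{p^2}{\frac1L\sum_{k\in\mathcal J}a_k}.$$

Average over $\mathcal J$, set $p=\pi(x)$ and $a_k=q_k(x)$, and integrate over $x$. ∎
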